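# Limits of Threshold Decoding at Rates Near Capacity, for Every Code with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian noise channel at fixed signal-to-noise ratio, converses are developed for decoders that select terms by comparing linear statistics with thresholds and have only a few bits of other access to the received vector. The code is arbitrary. With sections of size $B$, mistake rate $O(1/\log B)$, and at most $\exp\{(\log B)^{o(1)}\}$ tests per term, the gap from capacity is at least a constant times $\log\log B/\log B$. This is the order achieved by the adaptive successive decoder of Barron and Joseph. At that mistake rate, reaching this order requires $(\log B)^{1/2-o(1)}$ tests of some term, and one test per term leaves a gap of order at least $1/\sqrt{\log B}$. The proofs bound the rate of a receiver by the entropy that its answers retain when the message is known.

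## I. Introduction

The gap from capacity of adaptive successive decoding is shown to have the best order available to threshold decoders, no matter how the code is designed. Its repeated testing of each term is also shown to be necessary.

The received vector is $Y=x(u)+\varepsilon$, with message $u$, noise $\varepsilon\sim N(0,I_n)$, and average power constraint $\mathbb E\|x(u)\|^2\le nP$. Throughout, $P$ is fixed and logarithms are natural. Put
$$C=\tfrac12\log(1+P),\qquad \nu=\frac{P}{1+P},\qquad R_0=\frac\nu2 .$$

In a sparse superposition code there are $N=LB$ terms, arranged in $L$ sections of size $B$. The message names one term in each section, so the rate is $R=(L\log B)/n$. The codeword is a weighted sum of the corresponding columns of a dictionary. A decoder errs by missing a term sent (a failed detection) or selecting a term not sent (a false alarm). Let $\delta L$ be the expected total number of such mistakes.

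Barron and Joseph [1], [2] use a Gaussian dictionary and an exponentially decaying power allocation, leveled at its low end. On each of $O(\log B)$ steps, their decoder selects the terms whose inner product with a modified residual exceeds a threshold. They obtain $\delta=O(1/\log B)$ and $C-R=O(\log\log B/\log B)$. A Reed–Solomon code then removes the mistakes, at overall rate $(1-2\delta)R$.

One might hope to do better with another power allocation, a spatially coupled or optimized dictionary, better linear filters, or an encoder that is not additive. We allow all of these. The map $u\mapsto x(u)$ is arbitrary, and each test vector and threshold may be any function of the earlier answers and of $o(n/(\log B)^2)$ further bits about $Y$. Each term is tested at most $m$ times.

The findings, for $B\to\infty$ with $R$ bounded away from $0$ and $\infty$, are as follows. If $\delta=O(1/\log B)$ and $m\le\exp\{(\log B)^{o(1)}\}$, then
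$$C-R\;\ge\;(R_0-o(1))\,\frac{\log\log B}{\log B}. \tag{1}$$
So even the loglog factor in [1] is unavoidable. Tolerating more mistakes does not help, since the overall rate $(1-2\delta)R$ obeys the same bound for every $\delta$. Also, if $\delta=O(1/\log B)$, then for each $\eta>0$ there is a $c>0$ with
$$C-R\;\ge\;\frac{c}{m^{1+\eta}\sqrt{\log B}}-O\Big(\frac1{\log B}\Big). \tag{2}$$
The case $m=1$ covers threshold decoding of the sections in a prescribed order.

Both bounds come from statements about general receivers that ask linear yes-or-no questions about $Y$. The governing quantity is the entropy of the answers given the message, which we call the *noise entropy*. Theorem 4 says that, unless this entropy is of order $n$, the regions the receiver cuts out waste volume. Theorem 7 says that when it is very small, the positive answers clear their thresholds by wasteful margins. Adaptation in the order of decoding spends enough noise entropy to escape the second loss, but not the first.

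Some matters remain open. The best constant in (1) is not determined, and the number of tests needed for that order is located only between $(\log B)^{1/2-o(1)}$ and $O(\log B)$. Soft-decision decoders [4], [5], [6] are outside the class studied, as are the decoders of polar codes, which have a polynomially small gap on symmetric binary-input channels [7].

Whether efficiently decoded superposition codes can have a smaller gap is asked in [3], and for spatial coupling in [5]. For threshold decoders as above, (1) gives a negative answer. The closest lower bounds we know fix a random design, as in [8] for first order estimation and [9] for greedy compression under any power allocation. Rate losses caused by having few comparators are studied in [10] and the work cited there. We know of no earlier bound like (1) or (2) that holds for all codes.

Comparison with a normal output law is a standard converse device [11]. The quantity $\kappa$ below is a centered form of the total convex influence of De, Nadimpalli and Servedio [12]. They show in [13] that total influence is $O(\log T)$ for an intersection of $T$ half-spaces, in the spirit of Nazarov's surface area bound [14]. Dissecting a cell along chains of faces goes back to Rogers [15]. Here the dissection is made about successive conditional means, and relative entropy is accumulated along it.

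## II. The Decoders

**Comparison Receivers:** Such a receiver is first given a *side value*, an arbitrary function of $Y$ with at most $e^A$ possible values, where $A\ge1$. It then makes a bounded number of comparisons, asking whether $w^TY\ge\theta$. Each pair $(w,\theta)$, and the decision to stop, is a function of the side value and the earlier answers. There is no limit on computation.

The *record* $\Pi$ consists of the side value and all the answers. Its *cell* is the polyhedron of vectors that satisfy the recorded inequalities. Cells with the same side value are disjoint. Any decision is a function of $\Pi$, so we bound the information $\mathcal I=I(u;\Pi)$. In Sections III and IV the message may have any distribution.

A random dictionary known at both ends is handled by conditioning on it. The power, entropy and mistake bounds enter the proofs only through expectations, so they need hold only on average over the dictionary.

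**Threshold Decoders:** These are comparison receivers in which each comparison is assigned to a term not yet selected, and a positive answer selects that term. No term is tested more than $m$ times.

**The Adaptive Successive Decoder:** On step $k$, the decoder of [1] compares $X_j^Ta_k$ with a threshold $\tau$. Here $X_j$ is a dictionary column, and $a_k$ is a unit vector in the span of $Y$ and the fits from earlier steps. Write $a_k=sMY+v$, where $v$ is in the span of those fits and $M$ projects onto its orthogonal complement. Given $s$ and the coordinates of $v$ in an orthonormal basis, the test is the comparison
$$(sMX_j)^TY\ge\tau-X_j^Tv .$$
Let the side value list these at most $m^2$ scalars, each rounded to $O(\log N)$ bits.

For the design of [1] with $L=B$, the rounding changes no answer, except with probability $O(1/N)$. Indeed, outside the exponentially unlikely failure event of [1], at most $2L$ terms are selected. By a union bound, $Y$ is at distance at least $1$ from the span of every $2L$ columns, except with probability $e^{-\Omega(n\log n)}$. Thus $|s|\le1$, and the rounding errors in the statistics can be kept below $N^{-3}$.

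Moreover, until $j$ is selected, $a_k$ is the same as in a run without column $j$. Given $u$, $Y$ and the other columns, $X_j$ is normal with covariance at least $I/(1+P)$. So each of the $Nm$ statistics falls within $N^{-3}$ of $\tau$ with probability $O(N^{-3})$. The performance in [1] is therefore attained by a threshold decoder with $m=O(\log B)$ and $A=O((\log B)^3)$.

## III. The Gap from Capacity

Write $D$ for relative entropy and $\bar\Phi$ for the standard normal tail. Call a law $\mu$ on an affine subspace *$v$-regular* if its density is a log-concave function times a normal density with covariance $vI$. A normal law restricted to a polyhedron is an example. Such laws satisfy the following Poincaré, transportation and isoperimetric inequalities [16].

- (P) $\operatorname{Var}_\mu f\le v\,\mathbb E_\mu\|\nabla f\|^2$.
- (T) Any law $\tilde\mu$ can be coupled with $\mu$ at mean squared distance at most $2vD(\tilde\mu\|\mu)$.
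- (I) If $\|e\|=1$ and $\mu\{e^Tz\ge\theta\}=\bar\Phi(a)$, then $\mu\{e^Tz\ge\theta+t\}\le\bar\Phi(a+t/\sqrt v)$ for $t\ge0$.

We also use Prékopa's theorem that marginals of log-concave functions are log-concave [17].

In the *reference experiment*, $Y$ is $N(0,(1+P)I)$ and the side value is uniform and independent of $Y$. The power constraint gives
$$\mathbb E\,D\big(N(x,I)\,\|\,N(0,(1+P)I)\big)\le nC. \tag{3}$$

This section concerns a sequence of codes and receivers, with $n\to\infty$, that satisfies three conditions.

1. Every cell is an intersection of at most $T$ half-spaces, and $\ell=\log(T/n)\to\infty$.
2. To each message belongs a subspace $V$, of common dimension $o(n)$, such that $H(\Pi\mid u,Y_V)\le\rho n$, where $Y_V$ is the projection of $Y$ on $V$. Here $\rho\to0$ and $\log(1/\rho)=o(\ell)$.
3. $A\le n\min\{\rho,1/\ell\}^2$.

The main case is $V=\{0\}$, in which condition 2 bounds the noise entropy.

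Let $\omega=(u,Y_V)$. Identify $V^\perp$ with $\mathbb R^d$, and let $\bar x$ be the component of the codeword there. Let $K\subset\mathbb R^d$ be the set of $z$ for which $Y_V+\bar x+z$ lies in the cell of $\Pi$. Put $\gamma=N(0,I)$ and $\gamma'=N(-\bar x,(1+P)I)$, and let $\mu$ and $\mu'$ be their normalized restrictions to $K$. Given $(\omega,\Pi)$, draw $Z$ from $\mu$.

The conditional probability of a record, given $\omega$, is at most its $\gamma(K)$. Hence
$$\mathbb E\log\frac1{\gamma(K)}\le\rho n. \tag{4}$$
For the same reason, and because each point lies in at most $e^A$ cells, the density of $Z$ given $\omega$ is at most $e^A$ relative to $\gamma$. By (T), $Z$ is within mean squared distance $2A$ of a standard normal vector independent of $\omega$. Consequently
$$\mathbb E\big|\|Z\|^2-d\big|+\mathbb E|\bar x^TZ|=O(\sqrt{nA}). \tag{5}$$

**Lemma 1:** With $\mathcal D=\mathbb E\,D(\mu\|\mu')$, one has $\mathcal I\le nC-\mathcal D+O(\sqrt{nA})$.

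*Proof.* The information is at most the mean relative entropy between the law of $\Pi$ given $u$ and its reference law. Adjoining $Y_V$ can only increase this. Given $Y_V$, the reference probability of the record is at least $e^{-A}\gamma'(K)$. So, with $D_V$ the relative entropy between the two laws of $Y_V$,
$$\mathcal I\le \mathbb E D_V+A+\mathbb E\log\frac{\gamma(K)}{\gamma'(K)}
=\mathbb E D_V+A+\mathbb E\log\frac{d\gamma}{d\gamma'}(Z)-\mathcal D .$$
The log density ratio is $dC-\|z\|^2/2+\|z+\bar x\|^2/(2(1+P))$. By (5), its mean at $Z$ is $\mathbb E D(\gamma\|\gamma')+O(\sqrt{nA})$. Finally, $\mathbb E[D_V+D(\gamma\|\gamma')]\le nC$ by (3). ∎

To bound $\mathcal D$ from below, we reveal $Z$ one linear coordinate at a time. Start with $K_0=K$. Suppose $K_k$ is a polyhedron of dimension $d_k$. Let $\mu_k$ and $\mu_k'$ be the laws on $K_k$ with densities proportional to those of $\gamma$ and $\gamma'$, and let $b_k$ be the mean of $\mu_k$.

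Discard the inequalities that are constant on the affine hull of $K_k$. Since $b_k$ is in the relative interior, the others can be written $\lambda_i(z)\ge0$, with $\lambda_i$ affine and $\lambda_i(b_k)=1$. Define the *depth*
$$U_k(z)=\min_i\lambda_i(z).$$
Reveal the depth $t=U_k(Z)$ and the least index $i$ that attains it, and put
$$K_{k+1}=\{z:\ \lambda_i(z)=t,\ \ \lambda_j(z)\ge t\text{ for all }j\}$$
within the affine hull of $K_k$. If no inequality remains, put $K_{k+1}=K_k$ and $U_k=0$. The offsets change in this process, but the inequalities keep their original indices and normal vectors.

Given $(i,t)$, the conditional laws under $\mu_k$ and $\mu'_k$ are almost surely $\mu_{k+1}$ and $\mu'_{k+1}$. Let $D_k$ be the relative entropy between the laws of $U_k$ under $\mu_k$ and $\mu_k'$. The chain rule gives
$$\mathcal D\ge\sum_k\mathbb E D_k,\qquad \mathcal D\ge\mathbb E D(\mu_k\|\mu_k')\ \text{ for each }k. \tag{6}$$
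Define $s_k=(4n+\|b_k\|^2)^{1/2}$ and
$$\kappa_k=d_k-\mathbb E_{\mu_k}\|z-b_k\|^2,\qquad
\kappa_k'=d_k-\frac{\mathbb E_{\mu_k'}(z+\bar x)^T(z-b_k)}{1+P}.$$
The next lemma shows that the mean depth is at least about $1/\kappa_k$ under the noise, and at most $1/\kappa_k'$ under the reference law.

**Lemma 2:** Both $\kappa_k$ and $\kappa_k'$ are nonnegative, and for $0<\eta<1$,
$$D_k\ge\frac{(1-\eta)\,\kappa_k'}{\kappa_k+1+s_k}-\log\frac1\eta .$$

*Proof.* Drop the subscript $k$, except on $d_k$. By (P), $\kappa\ge0$. If no inequality remains, direct calculation gives $\kappa'=0$ and the claim is trivial.

Otherwise let $g(z)=d_k+1-z^T(z-b)$. Its mean under $\mu$ is $\kappa+1$. By (P), its variance is at most $\mathbb E_\mu\|2z-b\|^2\le s^2$. The depth vanishes on the relative boundary of $K$, and $\nabla U^T(z-b)=U-1$ almost everywhere. So the divergence theorem, applied to $U(z)(z-b)e^{-\|z\|^2/2}$, gives
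$$\mathbb E_\mu[Ug]=1 .$$
The function $S(t)=\mu\{U\ge t\}$ is log-concave with $S(0)=1$, so $S(t+t')\le S(t)S(t')$. Integrating over $t,t'\ge0$ gives $\mathbb E_\mu U^2\le2(\mathbb E_\mu U)^2$. Thus the standard deviation of $U$ is at most its mean, and Cauchy–Schwarz yields
$$1\le(\kappa+1+s)\,\mathbb E_\mu U. \tag{7}$$

For $0\le t<1$, the set $\{U\ge t\}$ is $b+(1-t)(K-b)$. With $\phi'$ the density of $\gamma'$,
$$\mu'\{U\ge t\}=(1-t)^{d_k}\,\frac{\int_K\phi'\big(b+(1-t)(z-b)\big)\,dz}{\int_K\phi'(z)\,dz}.$$
The derivative at $t=0$ is $-\kappa'$, so $\kappa'\ge0$. Log-concavity gives $\mu'\{U\ge t\}\le e^{-\kappa't}$ for all $t\ge0$, whence $\mathbb E_{\mu'}e^{(1-\eta)\kappa'U}\le1/\eta$. The variational inequality for relative entropy now gives
$$D_k\ge(1-\eta)\kappa'\,\mathbb E_\mu U-\log(1/\eta).$$
Combine this with (7). ∎

Since there are few facets to choose from, each cut moves the conditional mean only a little.

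**Lemma 3:** For $1\le k\le T$ and $0<\eta<1$,
$$\mathbb E\|b_k\|^2\le\frac2{1-\eta}\Big(\rho n+k\log\frac{eT}{\eta k}\Big).$$

*Proof.* Condition on $(\omega,\Pi)$. Let $J$ be the unordered set of indices revealed in the first $k$ cuts. Let $W$ be the span of their normal vectors, and write $z_W$ for projection on $W$.

The pair $(J,Z_W)$ determines all $k$ cuts. Indeed, once the current polyhedron is known, $Z_W$ gives $\lambda_i(Z)$ for every $i\in J$. The overall minimizer belongs to $J$, so it is found by minimizing over $J$, and this determines the next polyhedron. Hence
$$b_k=Z_W+\beta_J(Z_W)$$
for a function $\beta_J$ with values in $W^\perp$. Set $\beta_J=0$ at arguments that do not occur.

For each set $J$ of at most $k$ indices, let
$$\Psi_J(z)=\tfrac{1-\eta}2\|z_W\|^2+\beta_J(z_W)^Tz-\tfrac12\|\beta_J(z_W)\|^2 .$$
Integrating first over $W^\perp$ shows that $\int e^{\Psi_J}d\gamma\le\eta^{-k/2}$. There are at most $(eT/k)^k$ such sets, and $\mu\le\gamma/\gamma(K)$. So Jensen's inequality gives, for the random $J$,
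$$\mathbb E[\Psi_J(Z)\mid\omega,\Pi]\le\log\frac1{\gamma(K)}+k\log\frac{eT}{\eta k}.$$
Since $b_k$ is the conditional mean of $Z$ after $k$ cuts, $\mathbb E\beta_J^TZ=\mathbb E\|\beta_J\|^2$. Therefore $\mathbb E\Psi_J(Z)\ge\frac{1-\eta}2\mathbb E\|b_k\|^2$, and (4) completes the proof. ∎

**Theorem 4:** For any codes and comparison receivers that satisfy conditions 1–3,
$$C-\frac{\mathcal I}n\;\ge\;(R_0-o(1))\,\frac{\log(1/\rho)}{\log(T/n)} .$$

*Proof.* Put $h=\log(1/\rho)$ and fix $\eta\in(0,1)$. By condition 3, the error term in Lemma 1 is $O(n/\ell)=o(nh/\ell)$. So it suffices to show $\mathcal D\ge(R_0-o(1))nh/\ell$. We may assume $\mathcal D\le nh/\ell$, which is $o(n)$.

Consider the integers $k$ between
$$k_0=\frac{\rho nh}{\ell}\qquad\text{and}\qquad k_1=\frac n{h\ell}.$$
Condition 3 and $A\ge1$ give $\rho n/\ell\ge1$, so $k_0\to\infty$. Uniformly in this range, $\log(eT/(\eta k))\le(1+o(1))\ell$ and $\sqrt{nA}\le\rho n\le k\ell/h$. Lemma 3 then gives
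$$\mathbb E\|b_k\|^2\le\frac{2+o(1)}{1-\eta}\,k\ell=o(n).$$
Now $\mathbb E\kappa_k=\mathbb E d_k-\mathbb E\|Z\|^2+\mathbb E\|b_k\|^2$, with $d_k\le d$, and $\mathbb Es_k=O(\sqrt n)$. So by (5),
$$\mathbb E(\kappa_k+1+s_k)\le\frac{2+o(1)}{1-\eta}\,k\ell. \tag{8}$$

By (T) and (6), there is a vector $Z'$ with conditional law $\mu_k'$ such that $\mathbb E\|Z-Z'\|^2\le2(1+P)\mathcal D=o(n)$. Together with (5), the bound on $b_k$ and the power constraint, Cauchy–Schwarz gives
$$\mathbb E\big|(Z'+\bar x)^T(Z'-b_k)-n\big|=o(n).$$
Since $d_k=n-o(n)$, it follows that $\mathbb E|\kappa_k'-\nu n|=o(n)$. Thus $\mathbb E\sqrt{\kappa_k'}\ge(1-o(1))\sqrt{\nu n}$, and by Cauchy–Schwarz and (8),
$$\mathbb E\frac{\kappa_k'}{\kappa_k+1+s_k}\ge\frac{(\mathbb E\sqrt{\kappa_k'})^2}{\mathbb E(\kappa_k+1+s_k)}\ge(1-\eta-o(1))\frac{R_0n}{k\ell}.$$
The sum of $1/k$ over the range is $h-2\log h+o(1)$. By (6) and Lemma 2,
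$$\mathcal D\ge\big((1-\eta)^2-o(1)\big)\frac{R_0nh}{\ell}-k_1\log\frac1\eta .$$
The last term is $o(n/\ell)$, and $\eta$ is arbitrary. ∎

## IV. The Need for Adaptation

Now suppose that the receiver makes at most $T$ comparisons, with $\ell=\log(T/n)\to\infty$. Let $F$ be the expected number of positive answers, and let $H=H(\Pi\mid u)$ be the noise entropy. In place of conditions 1–3, assume
$$F+A=O(n/\ell),\qquad \liminf\mathcal I/n>0. \tag{9}$$

For the analysis, augment the record by revealing the statistic $w^TY$ whenever the answer is positive. Comparisons whose vector lies in the span of those already revealed are ignored, since their answers are determined.

For any other comparison $k$, let $e_k$ be the unit vector along the part of $w_k$ orthogonal to that span. On a positive answer, what is newly revealed is $v_k=e_k^TY$. The *overshoot* is
$$\xi_k=\frac{w_k^TY-\theta_k}{w_k^Te_k}\ge0 .$$
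It equals $v_k$ minus a function of the augmented past.

Let $p$ be the density of the augmented record given $u$, relative to counting measure on $\Pi$ and Lebesgue measure on the revealed values. Let $q$ be its density in the reference experiment. A fixed record fixes the orthonormal vectors $e_k$, so $p$ is at most a product of unit-variance normal densities. In particular $p\le1$. For any probability density $r$ not depending on $u$,
$$\mathcal I\le\mathbb E\log(p/r). \tag{10}$$
By (3) and data processing,
$$\mathbb E\log(p/q)\le nC+A. \tag{11}$$

Let $q_k$ be the reference probability that answer $k$ is positive, given the augmented past. For a fixed $\zeta\in(0,1/4]$, call a positive answer *rare* if $q_k\le e^{-\zeta\ell}$. Let $F_*$ be the expected number of rare answers.

**Lemma 5:** Under (9), for each $\eta>0$ there is a $\zeta$ such that $F_*\ge\mathcal I/((1+\eta)\ell)$ for all large $n$.

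*Proof.* Let $p_k$ be the true probability of a positive answer, given $u$ and the augmented past. The relative entropy between Bernoulli$(p_k)$ and Bernoulli$(q_k)$ is at least $-p_k\log2-\log(1-q_k/2)$, and so at least $q_k/2-p_k$. The chain rule and (11) give
$$\mathbb E\sum_kq_k\le2(nC+A+F)=O(n).$$

Choose $r$ as follows. The side value is uniform, answer $k$ is positive with probability $\zeta q_k+n/(\ell T)$, and the revealed values are independent $N(0,\ell)$. Take $q_k=0$ on impossible pasts. By (10) and $p\le1$, we have $\mathcal I\le\mathbb E\log(1/r)$. The contributions to this code length are as follows.

- The side value costs at most $A$.
- A rare answer costs at most $\ell+\log\ell$.
- Any other positive answer costs at most $\zeta\ell+\log(1/\zeta)$.
- The negative answers cost at most $2\zeta\sum_kq_k+2n/\ell$ in total, by $-\log(1-t)\le2t$ for $t\le1/2$.
- The revealed values have expected cost at most $\frac F2\log(2\pi\ell)+\mathbb E\|Y\|^2/(2\ell)$.

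By (9), the total is at most $F_*\ell+O(\zeta)n+o(n)$. Take $\zeta$ small. ∎

Making many overshoots small takes noise entropy.

**Lemma 6:** If $F_*>0$, then $\mathbb E\sum_{k\text{ rare}}\xi_k\ge F_*\exp\{-1-H/F_*\}$.

*Proof.* Fix $u$, a record $\pi$, and $\lambda>0$. Follow the comparisons of $\pi$ whether or not $Y$ gives those answers. The values $v_k$ are then independent normals of unit variance. Whether answer $k$ is rare depends only on $\pi$ and the earlier values. Let
$$M_\pi=\prod_{k\text{ rare}}\lambda e^{-\lambda\xi_k}1\{\xi_k\ge0\}.$$
Given the earlier values, $\xi_k$ has density at most $1$, so each factor has conditional mean at most $1$. Hence $\mathbb E[M_\pi\mid u]\le1$.

Summing over $\pi$ with weights $\mathbb P(\pi\mid u)$ gives $\mathbb E[\mathbb P(\Pi\mid u)M_\Pi]\le1$. By Jensen's inequality,
$$F_*\log\lambda-\lambda\,\mathbb E\sum_{k\text{ rare}}\xi_k\le H .$$
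Take $\log\lambda=1+H/F_*$. ∎

**Theorem 7:** Consider any codes and comparison receivers that make at most $T$ comparisons and satisfy (9), with $\ell\to\infty$. For each $\eta>0$ there is a $c>0$, depending on $\eta$, $P$ and the constants in (9), such that
$$C-\frac{\mathcal I}n\;\ge\;\frac c{\sqrt\ell}\exp\Big\{-(1+\eta)\frac{\ell H}{\mathcal I}\Big\}-O\Big(\frac1\ell\Big).$$

*Proof.* Take $\zeta$ from Lemma 5. In the reference experiment, the law of $Y$ given the augmented past is $(1+P)$-regular. For a rare answer write $q_k=\bar\Phi(a)$, so that $a\ge\sqrt{\zeta\ell}$ when $\ell$ is large.

Put $\chi=\sqrt{\zeta\ell/(1+P)}$. Use (I) and the inequality $\bar\Phi(a+s)\le e^{-as}\bar\Phi(a)$. They show that, given the positive answer, the reference probability of $\xi_k\ge t$ is at most $e^{-\chi t}$. So the reference mean of $e^{\chi\xi_k/2}$ is at most $2$.

Form $r$ from $q$ by multiplying the conditional density of each rare overshoot by $e^{\chi\xi_k/2}$ and normalizing. Then (10) and (11) give
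$$nC+A-\mathcal I\ge\mathbb E\log\frac rq\ge\frac\chi2\,\mathbb E\sum_{k\text{ rare}}\xi_k-F\log2 .$$
Apply Lemma 6, whose bound increases with $F_*$, and then Lemma 5. ∎

## V. Rates of Threshold Decoders

It remains to bound the noise entropy of a threshold decoder. We use the fact that a random subset of $M$ items, of expected size at most $s\le M$, has entropy at most $s\log(eM/s)$. This follows from subadditivity and concavity of entropy.

Given the message and the side value, the record can be replayed from two lists. The first says, for each term sent, on which of its tests it was selected, if any. The second is the set of pairs (term, test number) at which false alarms occurred. So for any $\delta_0\in[\delta,1]$,
$$H(\Pi\mid u)\le A+L\log(m+1)+\delta_0L\log\frac{eBm}{\delta_0}. \tag{12}$$

Suppose instead that each term $j$ is always tested with one fixed vector $w_j$, only the threshold changing. This is the case when plain residuals are correlated with the columns. Let $V$ be the span of the $w_j$ for the terms sent. Given $Y_V$, the first list is not needed, so
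$$H(\Pi\mid u,Y_V)\le A+\delta_0L\log\frac{eBm}{\delta_0}. \tag{13}$$
In this case each cell is described by at most $2N$ inequalities.

Finally, the record and the set of mistakes determine the message. For a uniform message and $\delta\le1$, this gives
$$\frac{\mathcal I}n\ge R(1-\delta)-R\,\frac{\delta\log(e/\delta)}{\log B}. \tag{14}$$

**Theorem 8:** Fix $P$, and let $B\to\infty$ with $R=(L\log B)/n$ bounded away from $0$ and $\infty$. Let the message be uniform on its $B^L$ values, and let the codewords be arbitrary subject to the average power constraint. Consider threshold decoders with $A=o(n/(\log B)^2)$.

(a) Suppose either that $m\le\exp\{(\log B)^{o(1)}\}$, or that each term has a fixed test vector and $m\le B^{O(1)}$. Then, for every mistake rate $\delta$,
$$C-(1-2\delta)R\;\ge\;(R_0-o(1))\,\frac{\log\log B}{\log B}.$$
If $\delta=O(1/\log B)$, the same bound holds for $C-R$.

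(b) If $\delta=O(1/\log B)$, then (2) holds for every $m$. In particular, $C-R\le(\log B)^{-1+o(1)}$ requires $m\ge(\log B)^{1/2-o(1)}$.

*Proof.* For (a), put $\delta_0=(\log\log B)^2/\log B$. The case $\delta\ge1/2$ is trivial. If $\delta_0\le\delta<1/2$, then (14) and $\mathcal I\le nC$ give $C-(1-2\delta)R\ge(1-o(1))\delta R$, which exceeds the claimed bound.

If $\delta<\delta_0$, use (12) with $T=Nm$, or (13) with $T=2N$. Conditions 1–3 hold with $\ell=(1+o(1))\log B$ and some $\rho=(\log B)^{-1+o(1)}$, which we may take to be at least $1/\log B$. Theorem 4 gives
$$C-\frac{\mathcal I}n\ge(R_0-o(1))\frac{\log\log B}{\log B}.$$
By (14), $\mathcal I/n\ge R(1-\delta)-o(1/\log B)$, and both claims follow.

For (b), inequality (14) gives $\mathcal I/n\ge R-O(1/\log B)$. This settles the case $m>\log B$, where the first term of (2) is itself $O(1/\log B)$.

For $m\le\log B$, take $T=Nm$ and note that $F\le L(1+\delta)$. Then (9) holds, and $\mathcal I/\ell\ge(1-o(1))L$. By (12), $H\le L\log(m+1)+O(L)$. Theorem 7, with $\eta/2$ in place of $\eta$, gives (2). ∎

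The bounds (12) and (13) use only the number of false alarms, and Theorem 4 allows any message distribution. So the conclusion of part (a) also survives an arbitrary outer code and arbitrary processing of the record. Keep the assumptions on $L$, $m$ and $A$, and suppose the expected number of false alarms is at most $L(\log B)^{-1+o(1)}$. By Fano's inequality, any overall rate achieved with block error probability $o(\log\log B/\log B)$ then satisfies (1).
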